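# Viscosity approximation for tame split feasibility problems with unbounded operators: a Denjoy–Carleman theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study consistent split feasibility problems whose linear operator is closed but possibly unbounded. The data are assumed to satisfy tame estimates governed by a nondecreasing sequence $\{m_p\}$. For a bounded operator these estimates always hold, with a constant sequence. We give an explicit viscosity method which needs no knowledge of $\{m_p\}$ and converges in norm whenever $\sum 1/m_p=\infty$, with residual $O\big(1/\sum_{p\le n}m_p^{-1}\big)$. This order is optimal among deterministic methods. If $\sum 1/m_p<\infty$, some tame problem cannot be solved by any explicit method. For sequences of moderate growth, we also determine which nonincreasing step sizes allow the scheme of Yang and Zhang to be used with unbounded operators.

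*Keywords:* Split feasibility problem, unbounded operator, viscosity approximation, quasi-analytic class, optimal rate.

*2020 MSC:* 47J25, 47H09, 26E10, 90C25.

## 1. Introduction and Preliminaries

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, and $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets. A mapping $f:H_1\to H_1$ is a *$\kappa$-contraction* if it is Lipschitz with constant $\kappa\in[0,1)$. It is a *Meir–Keeler contraction* if to each $\varepsilon>0$ there corresponds $\delta>0$ such that
$$\|x-y\|<\varepsilon+\delta\quad\Longrightarrow\quad\|f(x)-f(y)\|<\varepsilon .$$
Such a mapping is nonexpansive and has exactly one fixed point [13]. The metric projection $P_C$ is nonexpansive and satisfies
$$\langle x-P_Cx,\;z-P_Cx\rangle\le 0,\qquad x\in H_1,\ z\in C. \tag{1.1}$$

Halpern [7] obtained norm convergence of a fixed point iteration by adding a vanishing multiple of an anchor point. Moudafi's viscosity method [14] replaces the anchor by a contraction, and Suzuki [19] allowed Meir–Keeler contractions.

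The split feasibility problem of Censor and Elfving [6] asks for
$$x\in C\quad\text{with}\quad Ax\in Q, \tag{1.2}$$
where $A$ is a linear operator from $H_1$ to $H_2$. Write
$$F=A^*(I-P_Q)A,\qquad \rho(x)=\operatorname{dist}(Ax,Q).$$
Byrne's CQ algorithm [4] iterates $P_C(I-\beta F)$ with $0<\beta<2/\|A\|^2$. López et al. [11] avoided $\|A\|$ by choosing the step adaptively. Yang and Zhang [20], using a technique of Maingé [12], let the step vanish instead. They showed that for bounded $A$ the sequence
$$x_{n+1}=P_C\big[\alpha_nf(x_n)+(1-\alpha_n)(x_n-\beta_nFx_n)\big] \tag{1.3}$$
converges in norm if (1.2) is consistent, $\beta_n\to0$, $\alpha_n=o(\beta_n)$ and $\sum\alpha_n=\infty$.

Since $\|A\|$ does not occur in these conditions, one may ask whether it has to be finite. It is infinite for differential operators and for infinite matrices with growing entries, and bounds involving $\|A\|$ deteriorate as such operators are discretized more finely. One can work with $(I+A^*A)^{-1}$, but the purpose of the CQ algorithm is to avoid inversion.

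Bruck's explicit method for monotone operators [3] relies on a bound for the operator values along the iterates. Recent inertial Tikhonov methods [2, 18] require the operator in the forward step to be Lipschitz. The closest result known to us is due to Caruso and Michelangeli [5]. They proved convergence of the conjugate gradient method for unbounded *linear equations* under analyticity or quasi-analyticity assumptions. In that case the iterates are polynomials in one operator, and Carleman's condition is familiar from the moment problem and from quasi-analytic vectors [17]. The projections in (1.3) destroy this polynomial structure. We replace it by tame estimates, in the spirit of Nash–Moser theory [8].

From now on, $A$ is closed and densely defined. Let $B_i$ be a nonnegative self-adjoint operator in $H_i$, $i=1,2$, and put
$$\mathcal D_i=\bigcap_{p\ge1}D(B_i^p),\qquad \|x\|_p=\|B_i^px\|,\qquad \|x\|_0=\|x\|.$$
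The subspace $\mathcal D_i$ is dense in $H_i$. A *weight* is a sequence $m$ with $1\le m_1\le m_2\le\cdots$. We set $m_0=1$ and
$$S_n=\sum_{p=1}^n\frac1{m_p}.$$

**Definition 1.1.** Fix a weight $m$ and $K\ge1$. A mapping $T:\mathcal D_i\to\mathcal D_j$ is *tame of order $r\in\{0,1\}$* if
$$\|Tx\|_p\le K\Big(\|x\|_{p+r}+m_{p+r}^{\,p+r}(1+\|x\|)\Big),\qquad x\in\mathcal D_i,\ p=0,1,2,\dots \tag{1.4}$$
The data $(A,C,Q,f,x_1)$ are *$(m,K)$-tame* if, for some $B_1$ and $B_2$:

1. $A$ and $A^*$ restrict to tame mappings $\mathcal D_1\to\mathcal D_2$ and $\mathcal D_2\to\mathcal D_1$ of order $1$;
2. $P_C$, $P_Q$ and $f$ restrict to tame mappings of order $0$;
3. $x_1\in\mathcal D_1$ and $\|x_1\|_p\le Km_p^p$ for all $p\ge0$.

The data are *$m$-tame* if this holds for some $K$. A vector $x\in\mathcal D_i$ is *regular* if $\sup_p\|x\|_p/m_p^p<\infty$.

**Example 1.2.**

(a) If $A$ is bounded, take $B_1=B_2=0$ and $m_p=\max\{1,\|A\|\}$ for $p\ge1$. Then the data are tame for all $C$, $Q$, $x_1$ and every nonexpansive $f$.

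(b) For an arbitrary closed densely defined $A$, take $B_1=(A^*A)^{1/2}$ and $B_2=(AA^*)^{1/2}$. The polar decomposition gives $\|Ax\|_p=\|x\|_{p+1}$ and $\|A^*y\|_p=\|y\|_{p+1}$, so condition 1 holds. The following sets have tame projections:

- closed convex sets on which $\sup_p\|x\|_p/m_p^p$ is bounded;
- balls of radius $\ge0$ with regular centre, because the projection of $x$ lies on the segment from $x$ to the centre;
- polyhedra with finitely many regular normals, because $x-Px$ lies in their span and has norm at most $\|x\|+\|P0\|$.

The mapping $f(x)=\kappa x+u$ is tame when $u$ is regular. For $A=\nabla$ on a torus, every real analytic function is regular for $m_p=\lambda p$ with some $\lambda$.

(c) On spaces of square summable vector-valued sequences over $\mathbb Z^d$, let $(Ax)_i=\sum_{|i-j|\le s}a_{ij}x_j$ with maximal domain, where the matrices $a_{ij}$ have norm $O((1+|i|)^\sigma)$. Let $B_1$ and $B_2$ be multiplication by $(1+|i|)^\sigma$. The inequality
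$$(u+s)^{\sigma p}\le e^{\sigma s}(u^{\sigma p}+p^{\sigma p}),\qquad u\ge0,\ p\ge1,$$
gives condition 1 with $m_p=\lambda p^\sigma$, $\lambda\ge1$. An exponentially decaying vector is regular if $\lambda$ is large. Now let $C$ be defined by arbitrary closed convex constraints $x_i\in C_i$, with $\operatorname{dist}(0,C_i)$ decaying exponentially. Then $P_C$ is tame, because $|P_{C_i}x_i|\le|x_i|+\operatorname{dist}(0,C_i)$. The same applies to $Q$. This includes obstacle and capacity constraints.

Tameness is a real restriction. It excludes the cone of nonnegative functions when $A=\nabla$, but in that case (1.3) need not even be defined.

For unbounded $A$, the solution set of (1.2) need not be closed. We therefore work with
$$\Gamma=\bigcap_{\varepsilon>0}\overline{\{x\in C\cap D(A):\rho(x)\le\varepsilon\}},$$
and call the problem *consistent* if $\Gamma\neq\emptyset$. For tame data, Lemma 1.5 shows that $\Gamma$ is the usual solution set whenever $A$ or $Q$ is bounded.

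A method is *explicit* if each iterate is obtained from $x_1$ by finitely many linear combinations and applications of $A$, $A^*$, $P_C$, $P_Q$ and $f$. The scalars may be chosen in any way. Our results for consistent $m$-tame data are as follows.

- If $S_n\to\infty$ and $f$ is a contraction, one explicit method converges in norm with residual $O(1/S_n)$. It does not use $m$, $K$, $B_1$ or $B_2$ (Theorem 2.1).
- No deterministic method has a better worst-case order (Theorem 2.4).
- If $S_n$ is bounded, there is a problem on which every explicit method fails (Theorem 2.5).
- If $m$ has moderate growth, the result of [20] remains true with $\beta_nm_n^2\to0$ in place of $\beta_n\to0$ (Theorem 2.8). For nonincreasing steps this condition is sharp (Corollary 2.9).

Thus the dividing line is the Denjoy–Carleman condition $\sum1/m_p=\infty$. In the classical optimal rate $\|A\|/n$, the operator norm is replaced by the harmonic mean of $m_1,\dots,m_n$.

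We shall use four lemmas. The second is a standard variant of a lemma in [12].

**Lemma 1.3** ([19]). *If $f:H_1\to H_1$ is a Meir–Keeler contraction and $\varepsilon>0$, there is $\kappa\in(0,1)$ such that $\|f(x)-f(y)\|\le\kappa\|x-y\|$ whenever $\|x-y\|\ge\varepsilon$.*

**Lemma 1.4.** *Suppose that real sequences satisfy $a_{n+1}\le(1-\lambda_n)a_n+\lambda_ns_n+\delta_n$ for large $n$, where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$, $\delta_n\ge0$ and $\sum\delta_n<\infty$. Then $\limsup a_n\le\limsup s_n$.*

*Proof.* For $s>\limsup s_n$, the numbers $b_n=\max\{a_n-s,0\}$ eventually satisfy $b_{n+1}\le(1-\lambda_n)b_n+\delta_n$. Hence $\limsup b_n\le\sum_{k\ge N}\delta_k$ for all large $N$. □

**Lemma 1.5.** *For tame data the following hold.*

(a) *$\Gamma$ is a closed convex subset of $C$. It contains every weak cluster point of any sequence $\{z_k\}\subset C\cap D(A)$ with $\rho(z_k)\to0$.*

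(b) *$\langle Fw,w-z\rangle\ge\rho(w)^2$ for $w\in\mathcal D_1$ and $z\in\Gamma$.*

(c) *$0\le\rho(x)^2-\rho(w)^2-2\langle Fw,x-w\rangle\le\|A(x-w)\|^2$ for $x,w\in\mathcal D_1$.*

(d) *$\Gamma\cap D(A)$ is the solution set of (1.2). If $A$ or $Q$ is bounded, then $\Gamma\subset D(A)$.*

*Proof.* The closures in the definition of $\Gamma$ are convex, hence weakly closed. This gives (a). Part (c) holds because $\operatorname{dist}(\cdot,Q)^2$ is convex with $2$-Lipschitz gradient $2(I-P_Q)$.

Let $z\in\Gamma$, and choose $z_k\in D(A)$ with $z_k\to z$ and $\rho(z_k)\to0$. For $y\in\mathcal D_2$ and $\eta=y-P_Qy\in\mathcal D_2$, inequality (1.1) for $Q$ gives $\langle\eta,Az_k\rangle\le\langle\eta,P_Qy\rangle+\|\eta\|\rho(z_k)$. Therefore
$$\langle A^*\eta,z\rangle\le\langle\eta,P_Qy\rangle .$$
Taking $y=Aw$ proves (b).

If $z\in D(A)$, the last inequality reads $\langle y-P_Qy,Az-P_Qy\rangle\le0$. Letting $y\to Az$ gives $Az\in Q$. Conversely, every solution of (1.2) lies in $\Gamma$. If $A$ or $Q$ is bounded, then $\{Az_k\}$ is bounded, and $z\in D(A)$ because the graph of $A$ is weakly closed. □

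**Lemma 1.6.** *Let the data be $(m,K)$-tame. Fix an integer $M\ge1$, and put*
$$\Lambda=m_M,\qquad [x]_p=1+\max_{0\le k\le p}\Lambda^{-k}\|x\|_k .$$
*Then $[x]_p$ is convex in $x$ and nondecreasing in $p$, and $[x\pm ty]_p\le[x]_p+t[y]_p$ for $t\ge0$. Moreover:*

(a) *If $T$ is tame of order $r$ and $r\le p\le M$, then $[Tx]_{p-r}\le2K\Lambda^r[x]_p$. In particular, for $2\le p\le M$,*
$$[(I-P_Q)Ax]_{p-1}\le6K^2\Lambda[x]_p,\qquad [Fx]_{p-2}\le12K^3\Lambda^2[x]_p .$$

(b) *Let $T$ be $A$ or $A^*$. If $[v]_N\le c^N$ for some $c\ge1$ and $N\ge1$, then*
$$\|Tv\|\le4Kc\Lambda\,(\|v\|+2^{-N}).$$

*Proof.* The first assertions are immediate. For $0\le k\le p-r$, estimate (1.4) yields
$$\Lambda^{-k}\|Tx\|_k\le K\Lambda^r\big(\Lambda^{-k-r}\|x\|_{k+r}+1+\|x\|\big)\le K\Lambda^r(2[x]_p-1).$$
This proves the first bound in (a). The other two follow by composition, since $1+2K\le3K$.

For (b), apply (1.4) with $p=0$ to $tv$ and let $t\to\infty$. This gives $\|Tv\|\le K(\|v\|_1+m_1\|v\|)$. Put $\mu=2c\Lambda\ge m_1$. The spectral theorem and the inequality $u^2\le1+u^{2N}$ give
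$$\|v\|_1\le\mu\big(\|v\|+\mu^{-N}\|v\|_N\big)\le\mu(\|v\|+2^{-N}),$$
and (b) follows. □

## 2. Main results

Our first method combines the viscosity step with Nesterov's acceleration, in the form given by Auslender and Teboulle [1]. The step test contains a small additive tolerance, as in [16]. The main new point is Step 1 of the proof, which shows that the test cannot reduce the step too quickly even if $\|A\|=\infty$.

**Theorem 2.1.** *Let the data be $(m,K)$-tame, let $\Gamma\neq\emptyset$, and let $f$ be a $\kappa$-contraction. Put $y_1=x_1$, $t_1=0$ and $h_1=1$. For $n\ge1$ compute*
$$
\begin{aligned}
&\tau_n=t_n+h_n,\qquad \theta_n=1-(t_n/\tau_n)^3,\qquad \alpha_n=\theta_n/3,\\
&w_n=(1-\theta_n)y_n+\theta_nx_n,\\
&z_n=P_C\big[\alpha_nf(x_n)+(1-\alpha_n)x_n-\tau_n^2\theta_nFw_n\big].
\end{aligned} \tag{2.1}
$$
*Accept the step if*
$$16h_n^2\|A(z_n-x_n)\|^2\le\|z_n-x_n\|^2+4^{-n}, \tag{2.2}$$
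*and set*
$$(x_{n+1},y_{n+1},t_{n+1},h_{n+1})=\begin{cases}\big(z_n,\ (1-\theta_n)y_n+\theta_nz_n,\ \tau_n,\ h_n\big)&\text{if the step is accepted},\\[2pt] \big(x_n,\ y_n,\ t_n,\ h_n/2\big)&\text{otherwise}.\end{cases}$$
*Let $x^*$ be the fixed point of $P_\Gamma f$, and put*
$$R=1+\|x_1-x^*\|+\frac{2\|f(x^*)-x^*\|}{1-\kappa}.$$

(a) *There is a constant $c_0$, depending only on $K$, such that $S_n\ge c_0$ implies*
$$y_n\in C\qquad\text{and}\qquad\operatorname{dist}(Ay_n,Q)\le\frac{c_0R}{S_n}.$$

(b) *If $\sum1/m_p=\infty$, then $\{x_n\}$ and $\{y_n\}$ converge in norm to $x^*$, and $S_n\operatorname{dist}(Ay_n,Q)\to0$.*

*Proof.* All iterates lie in $\mathcal D_1$, so the method is well defined. Write $d_n=z_n-x_n$. We have $0<\theta_n\le1$ and $t_n/\tau_n=(1-\theta_n)^{1/3}\le1-\alpha_n$. Hence
$$\tau_n\theta_n\le3h_n,\qquad\tau_n(1-\theta_n)\le t_n,\qquad\tau_n^2(1-\theta_n)\le(1-\alpha_n)t_n^2. \tag{2.3}$$
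The first accepted step has $\theta_n=1$, so $y_n\in C$ as soon as $t_n>0$.

*Step 1. A lower bound for $t_n$.* Fix $N\ge1$, and use Lemma 1.6 with $M=3N$ and $\Lambda=m_{3N}$. For $1\le n\le N+1$ put
$$p_n=3N-2(n-1),\qquad G_n=[x_n]_{p_n}+t_n\Lambda[y_n]_{p_n},\qquad g_n=1+3h_n\Lambda .$$
Then $p_n\ge N$ and $G_1\le2K$. Let $n\le N$. By convexity and (2.3),
$$\tau_n\Lambda[w_n]_{p_n}\le t_n\Lambda[y_n]_{p_n}+3h_n\Lambda[x_n]_{p_n}\le g_nG_n .$$
Lemma 1.6(a) now gives
$$
\begin{aligned}
[z_n]_{p_{n+1}}&\le2K\big(2K[x_n]_{p_n}+12K^3\tau_n^2\theta_n\Lambda^2[w_n]_{p_n}\big)\\
&\le24K^4(1+3h_n\Lambda g_n)G_n\le24K^4g_n^2G_n .
\end{aligned}
$$
For an accepted step, (2.3) gives $G_{n+1}\le g_n[z_n]_{p_{n+1}}+G_n$. For a rejected step, $G_{n+1}\le G_n$. In both cases $[d_n]_N\le[z_n]_{p_{n+1}}+G_n$. So $G_{n+1}$ and $[d_n]_N$ are at most $25K^4g_n^3G_n$, and by induction
$$[d_n]_N\le2K(25K^4)^N\prod_{j=1}^Ng_j^3,\qquad1\le n\le N. \tag{2.4}$$

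Define
$$\bar h_N=\Big(\frac1N\sum_{j=1}^N\sqrt{h_j}\Big)^2,\qquad c=50e^6K^5,\qquad c_1=\frac1{48Kc}.$$
We claim that
$$\bar h_N\ge c_1/m_{3N}. \tag{2.5}$$
This is clear if $\bar h_N\Lambda>1$. Otherwise, $\log(1+u)\le\sqrt u$ implies
$$\prod_{j=1}^Ng_j^3\le\exp\Big(3N\sqrt{3\bar h_N\Lambda}\Big)\le e^{6N}.$$
Then (2.4) gives $[d_n]_N\le c^N$ for all $n\le N$. By Lemma 1.6(b),
$$\|Ad_n\|^2\le32K^2c^2\Lambda^2\big(\|d_n\|^2+4^{-N}\big),\qquad n\le N .$$
Consequently every step $n\le N$ with $h_n\le1/(24Kc\Lambda)$ is accepted. Since $h_1=1$ and the step is halved only on rejection, $h_N\ge c_1/\Lambda$. As $\{h_j\}$ is nonincreasing, $\bar h_N\ge h_N$. This proves (2.5).

Hardy's inequality [9, Theorem 326] gives $\sum_{N\le n}\bar h_N\le4\sum_{j\le n}h_j$. The rejected values of $h_j$ are distinct terms of the sequence $1,\frac12,\frac14,\dots$, so their sum is at most $2$. Also $3\sum_{N\le n}1/m_{3N}\ge S_{n+1}-2$. Therefore
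$$t_{n+1}\ge\sum_{j=1}^nh_j-2\ge\frac{c_1}{12}(S_{n+1}-2)-2\ge\frac{c_1}{12}S_{n+1}-3 .$$
With $c_0=48/c_1$, we conclude that
$$t_n\ge S_n/c_0\qquad\text{whenever }S_n\ge c_0. \tag{2.6}$$

*Step 2. An energy inequality.* Put
$$\xi=f(x^*)-x^*,\qquad\gamma=1-\kappa^2,\qquad E_n=\|x_n-x^*\|^2+t_n^2\rho(y_n)^2 .$$
Consider an accepted step. Then $y_{n+1}-w_n=\theta_nd_n$, and Lemma 1.5(b) and (c) give
$$
\begin{aligned}
\rho(y_{n+1})^2&\le\rho(w_n)^2+2\langle Fw_n,y_{n+1}-w_n\rangle+\theta_n^2\|Ad_n\|^2\\
&\le(1-\theta_n)\rho(y_n)^2+2\theta_n\langle Fw_n,z_n-x^*\rangle+\theta_n^2\|Ad_n\|^2 .
\end{aligned} \tag{2.7}
$$
Since $2\langle f(x_n)-f(x^*),z_n-x^*\rangle\le\kappa^2\|x_n-x^*\|^2+\|z_n-x^*\|^2$, inequality (1.1) yields
$$
\begin{aligned}
2\tau_n^2\theta_n\langle Fw_n,z_n-x^*\rangle
&\le2(1-\alpha_n)\langle x_n-z_n,z_n-x^*\rangle+2\alpha_n\langle f(x_n)-z_n,z_n-x^*\rangle\\
&\le(1-\gamma\alpha_n)\|x_n-x^*\|^2-\|z_n-x^*\|^2\\
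&\qquad-(1-\alpha_n)\|d_n\|^2+2\alpha_n\langle\xi,z_n-x^*\rangle .
\end{aligned} \tag{2.8}
$$
By (2.2), (2.3) and $9/16\le1-\alpha_n$,
$$\tau_n^2\theta_n^2\|Ad_n\|^2\le(1-\alpha_n)\|d_n\|^2+4^{-n}.$$
Let $\lambda_n=\alpha_n$ for accepted steps and $\lambda_n=0$ for rejected steps. Multiply (2.7) by $\tau_n^2$ and use (2.3), (2.8) and the last inequality. We obtain, for every $n$,
$$E_{n+1}\le(1-\gamma\lambda_n)E_n+2\lambda_n\langle\xi,x_{n+1}-x^*\rangle+4^{-n}. \tag{2.9}$$
In the same notation,
$$y_{n+1}=(1-3\lambda_n)y_n+3\lambda_nx_{n+1}. \tag{2.10}$$

*Step 3. Proof of* (a). Insert $2\langle\xi,x_{n+1}-x^*\rangle\le\frac\gamma2E_{n+1}+\frac2\gamma\|\xi\|^2$ into (2.9), and divide by $1-\gamma\lambda_n/2$. This gives
$$E_{n+1}\le\max\{E_n,\;4\|\xi\|^2/\gamma^2\}+2\cdot4^{-n}.$$
Hence $E_n\le R^2$ for all $n$. In particular $t_n\rho(y_n)\le R$, and (a) follows from (2.6).

*Step 4. Proof of* (b). Now $t_n\to\infty$ and $\rho(y_n)\to0$. The sequence $\{x_n\}$ is bounded, and so is $\{y_n\}$ by (2.10). Put $\ell_n=\langle\xi,y_n-x^*\rangle$. Since $\langle\xi,z-x^*\rangle\le0$ for $z\in\Gamma$, Lemma 1.5(a) shows that $\limsup\ell_n\le0$.

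If $t_k>0$, then $\prod_{j=k}^{n-1}(1-3\lambda_j)=(t_k/t_n)^3\to0$, and all factors are positive. Thus $\sum\lambda_n=\infty$.

By (2.10), $3\lambda_n\langle\xi,x_{n+1}-x^*\rangle=\ell_{n+1}-(1-3\lambda_n)\ell_n$. For $a_n=E_n-\frac23\ell_n$, inequality (2.9) therefore becomes
$$a_{n+1}\le(1-\gamma\lambda_n)a_n+\tfrac23(3-\gamma)\lambda_n\ell_n+4^{-n}.$$
Lemma 1.4 gives $\limsup a_n\le0$, so $E_n=a_n+\frac23\ell_n\to0$. Hence $x_n\to x^*$ and, by (2.6), $S_n\rho(y_n)\to0$. Finally, (2.10) and Lemma 1.4 give $y_n\to x^*$. □

*Remark 2.2.* For $m_p=\lambda p^\sigma$, the residual is $O(n^{\sigma-1})$ if $0\le\sigma<1$, and $O(1/\log n)$ in the analytic case $\sigma=1$. Bound (a) is uniform over any family of problems with common $m$, $K$ and a common bound on $R$, however large their operator norms are.

When $C=H_1$ and $Q$ is a ball, only one vector has to satisfy a regularity condition.

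**Corollary 2.3.** *Let $A$ be closed and densely defined, and let $b\ne0$ belong to the domain of every power of $AA^*$, with*
$$\sum_{p\ge1}\|(AA^*)^{p/2}b\|^{-1/p}=\infty .$$
*Suppose that $\delta\ge0$ and that $\|Ax-b\|\le\delta$ is solvable. Run (2.1) with $C=H_1$, $Q=\{y:\|y-b\|\le\delta\}$, $f=0$ and $x_1=0$. Then $\{y_n\}$ converges in norm to the solution of minimal norm, and $\limsup\|Ay_n-b\|\le\delta$.*

*Proof.* Use Example 1.2(b) with $m_p=\max\{1,(\|b\|_p/\|b\|)^{1/p}\}$. This sequence is nondecreasing by Hölder's inequality for the spectral measure of $b$, and $\sum1/m_p=\infty$. Apply Theorem 2.1 and Lemma 1.5(d). □

We turn to lower bounds. The rotation argument below goes back to Nemirovsky [15]. The iterated convolutions come from the classical proof of the Denjoy–Carleman theorem [10, Section 1.3].

**Theorem 2.4.** *Let $m$ be a weight and let $S_n\ge1$. Consider any deterministic algorithm which is given $C$, $Q$, $f$, $x_1$ and $m$, evaluates $A$ or $A^*$ at no more than $n$ vectors of its choice, and returns a vector $\hat x$. There are $(m,1)$-tame data on $H_1=H_2=\ell^2(\mathbb Z)$, with $A$ bounded, $C=H_1$, $Q=\{b\}$, $f=0$, $x_1=0$, $\Gamma=\{x^*\}$ and $\|x^*\|\le1$, for which*
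$$\|A\hat x-b\|\ge\frac1{34S_n},\qquad\|\hat x-x^*\|\ge\frac13 .$$

*Proof.* Put $\Lambda=m_n$ and $(Tx)_i=\frac\Lambda2(x_i-x_{i-1})$. The operator $T$ is normal and injective, and $\|T\|=\Lambda$. Let $\chi_l$ be the uniform probability vector on $\{0,\dots,l-1\}$, so that $\|T\chi_l\|_{\ell^1}=\Lambda/l$. Define
$$l_k=\lceil\Lambda/m_k\rceil,\qquad W=\sum_{k=1}^nl_k,\qquad\varphi=\chi_W*\chi_{l_1}*\cdots*\chi_{l_n}.$$
Then $W\ge n$ and $\Lambda S_n\le W\le2\Lambda S_n$. The vector $\varphi$ is a probability vector supported in $[0,2W-2]$.

To estimate $T^p\varphi$, apply one factor $T$ to each of $\chi_{l_1},\dots,\chi_{l_{\min\{p,n\}}}$, and bound any remaining factors by $\|T\|=m_n$. Young's inequality gives
$$\|T^p\varphi\|\le W^{-1/2}m_p^p,\qquad p\ge0 .$$
Let $J=9W$ and
$$\bar x=J^{-1/2}\,\varphi*\mathbf 1_{\{0,\dots,J-1\}},\qquad b=T\bar x=\frac{\Lambda}{2\sqrt J}\big(\varphi-\varphi(\cdot-J)\big).$$
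Then $\|\bar x\|\le1$ and $\|T^pb\|\le(\Lambda/W)m_p^p\le m_p^p$. By Example 1.2(b), every operator $A=U^*TU$, with $U$ orthogonal and $Ub=b$, gives $(m,1)$-tame data with $x^*=U^*\bar x$.

Let $V_j$ be the space of vectors supported in
$$[-j,\,2W-2+j]\ \cup\ [J-j,\,J+2W-2+j].$$
These spaces increase strictly, $b\in V_0$, and $T$ and $T^*$ map $V_j$ into $V_{j+1}$. We may assume that the algorithm makes exactly $n$ queries $q_1,\dots,q_n$, and we write $q_{n+1}=\hat x$.

Set $U_0=I$. Suppose that $U_j$ is orthogonal, that $U_jb=b$, and that the first $j$ queries for $U_j^*TU_j$ satisfy $U_jq_i\in V_{2j-1}$. The answers determine $q_{j+1}$. Choose an orthogonal operator $O$ which is the identity on $V_{2j}$ and sends $U_jq_{j+1}$ into $V_{2j+1}$. Put $U_{j+1}=OU_j$. The first $j$ answers do not change, because $U_jq_i$, $TU_jq_i$ and $T^*U_jq_i$ lie in $V_{2j}$. With $U=U_{n+1}$ we obtain $x:=U\hat x\in V_{2n+1}$.

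Since $n\le W$, the vector $x$ vanishes at $-4W$ and on $[4W,6W-1]$. The vector $\bar x$ vanishes at $-4W$ and equals $J^{-1/2}$ on $[4W,6W-1]$. Hence $\|\hat x-x^*\|^2=\|x-\bar x\|^2\ge2/9$, and
$$\sum_{i=-4W+1}^{4W}(Tx-b)_i=-\frac{\Lambda}{2\sqrt J}.$$
By the Cauchy–Schwarz inequality,
$$\|A\hat x-b\|=\|Tx-b\|\ge\frac{\Lambda}{6\sqrt8\,W}\ge\frac1{34S_n}.\qquad\square$$

Each step in Theorem 2.1 uses three evaluations of $A$ or $A^*$. Moreover $S_{3n}\le3S_n$, and $R\le4$ for the problems just constructed. So the upper and lower bounds agree up to a constant factor once $S_n\ge c_0$.

**Theorem 2.5.** *Let $m$ be a weight with $\sum1/m_p<\infty$. There are $(m,2)$-tame data with $A=d/ds$ on $L^2(\mathbb R)$, $f=0$ and $\Gamma=\{x^*\}$ such that every iterate $x$ of every explicit method satisfies $\|x-x^*\|\ge1$. No sequence of such iterates converges to $x^*$, even weakly.*

*Proof.* Let $\nu$ be the law of a sum of independent random variables distributed uniformly on $[0,2/m_k]$, $k\ge1$. Put $\varphi=\mathbf 1_{[0,1]}*\nu$. This is a probability density supported in $[0,W]$, where $W=1+2\sum1/m_k$. Since $|\hat\nu(\omega)|\le m_1\cdots m_p/|\omega|^p$, Plancherel's theorem gives $\|\varphi^{(p)}\|\le m_p^p$ for every $p\ge0$. Take
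$$x^*=\varphi*\mathbf 1_{[0,W+1]},\qquad b=Ax^*=\varphi-\varphi(\cdot-W-1),$$
together with $C=L^2(\mathbb R)$, $Q=\{b\}$, $f=0$ and $x_1=0$. These data are $(m,2)$-tame by Example 1.2(b). Since $A$ is injective, $\Gamma=\{x^*\}$.

As $A^*=-A$, every explicit iterate is a linear combination of $b$ and its derivatives. It therefore lies in the closed subspace of functions vanishing on $[W,W+1]$. But $x^*=1$ on this interval. □

Theorems 2.1 and 2.5 together give the following characterization.

**Corollary 2.6.** *For a weight $m$, the following are equivalent.*

(a) *$\sum1/m_p=\infty$.*

(b) *For all consistent $m$-tame data with $f$ a contraction, method (2.1) converges in norm to the fixed point of $P_\Gamma f$.*

(c) *For all such data, some explicit method converges weakly to a point of $\Gamma$.*

*Remark 2.7.* The constant $K$ in (1.4) cannot be allowed to grow geometrically with $p$. On $\ell^2(\{0,1,\dots\})$, let $(Ax)_i=4^i(x_i-x_{i-1}/2)$, with $x_{-1}=0$ and maximal domain. Let $C$ be the whole space, $Q=\{e_0\}$ and $f=0$, and start from the origin. The problem has the solution $(2^{-i})_{i\ge0}$. For $B_1=B_2=\operatorname{diag}(4^i)$, the estimates in Definition 1.1 hold with $m_p=1$ and with $4^{p+1}$ in place of $K$. Yet every explicit iterate $x$ is finitely supported. Hence $\sum_i2^{-i}(Ax-e_0)_i=-1$, and $\|Ax-e_0\|\ge\sqrt3/2$.

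It remains to treat the original scheme (1.3), with predetermined steps and a Meir–Keeler contraction. A weight has *moderate growth* if there are $L\ge1$ and $\sigma\ge0$ such that
$$m_k\le L(k/j)^\sigma m_j,\qquad1\le j\le k. \tag{2.11}$$

**Theorem 2.8.** *Let $m$ have moderate growth, let the data be $m$-tame with $\Gamma\ne\emptyset$, and let $f$ be a Meir–Keeler contraction. Suppose that $\alpha_n,\beta_n\in(0,1]$ satisfy*

(i) *$\alpha_n\to0$ and $\beta_nm_n^2\to0$;*

(ii) *$\sum\alpha_n=\infty$;*

(iii) *$\alpha_n=o(\beta_n)$.*

*Then the sequence (1.3) converges in norm to the fixed point $x^*$ of $P_\Gamma f$.*

*Proof.* The mapping $P_\Gamma f$ is a Meir–Keeler contraction, so $x^*$ exists and is unique. Put $\eta_n=(I-P_Q)Ax_n$ and $\rho_n=\|\eta_n\|$.

Fix $n$, and use Lemma 1.6 with $M=3n$ and $\Lambda=m_{3n}$. For $2\le p\le3n$ we have
$$[x_{j+1}]_{p-2}\le24K^4(1+\beta_j\Lambda^2)[x_j]_p .$$
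Starting from $[x_1]_{3n-1}\le2K$, we find
$$[\eta_n]_n\le6K^2\Lambda[x_n]_{n+1}\le\Lambda(24K^4)^n\prod_{j=1}^n(1+\beta_j\Lambda^2).$$
By (i) and (2.11), $1+\beta_j\Lambda^2\le c'(n/j)^{2\sigma}$ for $j\le n$, with $c'$ independent of $j$ and $n$. Also $\prod_{j\le n}(n/j)\le e^n$ and $\Lambda\le L(3n)^\sigma m_1$. Hence $[\eta_n]_n\le c^n$ for a constant $c\ge1$ independent of $n$.

Lemma 1.6(b) gives $\|Fx_n\|\le4Kc\,m_{3n}(\rho_n+2^{-n})$. Since $\beta_nm_{3n}^2\to0$, we have for all large $n$
$$\beta_n^2\|Fx_n\|^2\le\beta_n\rho_n^2+4^{-n}. \tag{2.12}$$
From here on $n$ is large. Put $w_n=x_n-\beta_nFx_n$ and $u_n=\alpha_nf(x_n)+(1-\alpha_n)w_n$. By Lemma 1.5(b) and (2.12),
$$\|w_n-x^*\|^2\le\|x_n-x^*\|^2-\beta_n\rho_n^2+4^{-n}. \tag{2.13}$$

Fix $\varepsilon>0$ and take $\kappa$ from Lemma 1.3. Put $\gamma=1-\kappa^2$ and $\xi=f(x^*)-x^*$. Since $f$ is also nonexpansive,
$$\|f(x)-f(x^*)\|^2\le\kappa^2\|x-x^*\|^2+\gamma\varepsilon^2,\qquad x\in H_1. \tag{2.14}$$
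Therefore
$$\|x_{n+1}-x^*\|\le\big(1-(1-\kappa)\alpha_n\big)\|x_n-x^*\|+\alpha_n(\varepsilon+\|\xi\|)+2^{-n},$$
so $\{x_n\}$, $\{w_n\}$ and $\{u_n\}$ are bounded. Using $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, then (2.13) and (2.14), we get
$$
\begin{aligned}
\|x_{n+1}-x^*\|^2&\le\big\|\alpha_n(f(x_n)-f(x^*))+(1-\alpha_n)(w_n-x^*)\big\|^2+2\alpha_n\langle\xi,u_n-x^*\rangle\\
&\le(1-\gamma\alpha_n)\|x_n-x^*\|^2+\alpha_n(\gamma\varepsilon^2+s_n)+4^{-n},
\end{aligned}
$$
where
$$s_n=2\langle\xi,u_n-x^*\rangle-(1-\alpha_n)\frac{\beta_n}{\alpha_n}\rho_n^2 .$$

Suppose that $s_n\ge\delta>0$ along a subsequence. Along it, $(\beta_n/\alpha_n)\rho_n^2$ is bounded, so $\rho_n\to0$ by (iii). Then (2.12) and (i) give $u_n-x_n\to0$. By Lemma 1.5(a), $\limsup\langle\xi,u_n-x^*\rangle\le0$ along the subsequence, which is a contradiction.

Hence $\limsup s_n\le0$, and Lemma 1.4 gives $\limsup\|x_n-x^*\|^2\le\varepsilon^2$. Since $\varepsilon$ was arbitrary, $x_n\to x^*$. □

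By Example 1.2(a), the case of a constant weight gives Theorems 2.4 and 2.6 of [20].

**Corollary 2.9.** *Let $m$ have moderate growth. Let $\alpha_n\in(0,1)$ and $\beta_n\in(0,1]$ satisfy* (ii) *and* (iii)*, with $\{\beta_n\}$ nonincreasing. Then the following are equivalent.*

(a) *For every $\lambda\ge1$, the sequence (1.3) converges in norm for all consistent $\lambda m$-tame data with $f$ a Meir–Keeler contraction.*

(b) *$\beta_nm_n^2\to0$.*

*Parameters with all these properties exist if and only if $\sum1/m_p^2=\infty$.*

*Proof.* Condition (iii) implies $\alpha_n\to0$. So (b) implies (a), by Theorem 2.8 applied to $\lambda m$.

Suppose that $\beta_nm_n^2\ge\varepsilon>0$ for infinitely many $n$. Put $q=2Le^\sigma$, and choose $\lambda\ge1$ with $\varepsilon\lambda^2\ge4q+1$. On $\ell^2$ take
$$A=B_1=B_2=\operatorname{diag}(\lambda m_k)_{k\ge1},\quad C=\ell^2,\quad Q=\{0\},\quad f=0,\quad x_1=(q^{-k})_{k\ge1}.$$
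By (2.11) and monotonicity, $(m_k/m_p)^p\le(Le^\sigma)^k$ for all $k,p\ge1$. Hence $\|x_1\|_p\le(\lambda m_p)^p$, and the data are $\lambda m$-tame and consistent. For each of the above $n$ and all $j\le n$, we have $\beta_j\lambda^2m_n^2\ge4q+1$. So the $n$th coordinate of $x_{n+1}$ has modulus
$$q^{-n}\prod_{j=1}^n(1-\alpha_j)\,\big|1-\beta_j\lambda^2m_n^2\big|\ \ge\ \prod_{j=1}^n4(1-\alpha_j).$$
The right side tends to infinity. Thus $\{x_n\}$ is unbounded and (a) fails.

Finally, (ii) and (iii) force $\sum\beta_n=\infty$, so (b) requires $\sum m_p^{-2}=\infty$. Conversely, if this series diverges, the Abel–Dini theorem shows that
$$\beta_n=\frac{m_n^{-2}}{1+\sum_{k\le n}m_k^{-2}},\qquad\alpha_n=\frac{\beta_n}{1+\sum_{k\le n}\beta_k}$$
have all the required properties. □

For the weights $m_p=\lambda p^\sigma$, scheme (1.3) with nonincreasing steps satisfying (ii) and (iii) therefore covers exactly the range $\sigma\le\frac12$. Method (2.1) covers $\sigma\le1$, and no explicit method covers any $\sigma>1$.
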